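# Tight bounds for the weighted stable set problem in colored degenerate graphs

Claude

*Autonomous unpublished manuscript*

Hochbaum showed that a $k$-coloring of a weighted graph yields a stable set of weight at least $2/k$ times the optimum. For $d$-degenerate graphs with $2\le k\le d+1$, we give a randomized polynomial-time algorithm whose expected ratio is asymptotically at least $(2/k)\ln d/(1+\ln(2d/k))$ as $d\to\infty$. With no coloring given, the ratio is $\Omega(\log d/d)$. Unless NP $\subseteq$ BPP, these bounds are optimal up to a factor $2^{O(\log^*d)}$. If the Small-Set Expansion Hypothesis also holds, they are optimal up to a constant factor.

## 1. Introduction

A set of vertices is *stable* if it spans no edge, and its complement is then a *cover*. For a graph $G$ with positive vertex weights $w$, let $\alpha(G)$ be the largest weight of a stable set. An algorithm has *ratio* $r$ if the stable set it finds has (expected) weight at least $r\alpha(G)$. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. Such an order, and with it a $(d+1)$-coloring, can be found in linear time.

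The main theorem of Hochbaum [11] turns a $k$-coloring into a stable set with ratio $2/k$ and a cover within $2-2/k$ of the optimum. Its first corollary is the ratio $2/(d+1)$ for $d$-degenerate graphs. Feige and Reichman [8] proved that, under the Unique Games Conjecture (UGC), $2/k$ cannot be improved as a function of $k$ alone. As a function of $d$ alone, the best ratio we know of in the literature is Halldórsson's $\Omega(\log d/(d\log\log d))$ [9], and the best upper bound is $O(\log^2d/d)$ [3, 5].

For unit weights and *maximum degree* $d$, Bansal, Gupta and Guruganesh [4] reach that upper bound up to powers of $\log\log d$, in time $2^{O(d)}\mathrm{poly}(n)$. We shall see that, unless NP $\subseteq$ BPP, their ratio does not extend to weighted degenerate graphs.

We use the coloring and the degeneracy together. Throughout, $d$ exceeds a suitable absolute constant, $2\le k\le d+1$, and

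$$L=\ln d,\qquad \Lambda=\ln\frac{2d}{k},\qquad R(k,d)=\frac2k\cdot\frac{L}{1+\Lambda}.$$

Constants implied by $O(\cdot)$ are absolute. For fixed $k$ and $d$, call a ratio *hard* if attaining it in polynomial time, on weighted $d$-degenerate graphs with a given $k$-coloring, implies P $=$ NP (or NP $\subseteq$ BPP, for a randomized algorithm).

Sections 2 and 3 give a randomized algorithm with ratio $(1-o(1))R(k,d)$. It keeps both of Hochbaum's guarantees, though it is slower and we claim no better ratio for covers. When $k\approx\sqrt d$ it asymptotically doubles her stable set ratio. When $k=d+1$ its ratio exceeds $1.18\ln d/d$, which gains a factor of order $\log d$ over [11] and of order $\log\log d$ over [9].

Section 4 describes a layered construction on which the hardness results rest. Section 5 shows, with no further assumption, that a ratio $2^{O(\log^*d)}R(k,d)$ is hard, where $\log^*$ is the iterated logarithm. It also shows that under UGC a ratio $(1+o(1))R(k,d)$ is hard when $\ln(d/k)/\ln\ln d\to\infty$, so that the leading constant is sharp in this range. Section 6 shows that under the Small-Set Expansion Hypothesis (SSEH) a ratio $O(R(k,d))$ is hard for every $k$.

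## 2. Preprocessing by a semidefinite program

In place of the linear relaxation used in [11] we take Lovász's relaxation:

$$\begin{array}{lll}\text{maximize}&\sum_i w_ix_i,\\ \text{subject to}&|v_0|=1,\quad x_i=\langle v_0,v_i\rangle=|v_i|^2&\text{for all vertices } i,\\ &\langle v_i,v_j\rangle=0&\text{for all edges } ij.\end{array}$$

Its value is at least $\alpha(G)$, and it can be solved to any prescribed accuracy in polynomial time. As usual we suppress the numerical error, which fits within the error term of Theorem 1.

Delete the vertices with $x_i=0$. Those with $x_i=1$ are then isolated, and receive an arbitrary unit vector $u_i$. For the others put $u_i=(v_i-x_iv_0)/\sqrt{x_i(1-x_i)}$. These are unit vectors, and for each edge $ij$,

$$\langle u_i,u_j\rangle=-\sqrt{\frac{x_ix_j}{(1-x_i)(1-x_j)}}.\tag{1}$$

Writing $V_x=\{i:x_i\ge x\}$, we have

$$\alpha(G)\le\int_0^1w(V_x)\,dx.\tag{2}$$

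We round by a Gaussian threshold, following Karger, Motwani and Sudan [12]; see also [2, 9, 10]. Halperin's analysis [10] extracts a fraction $\Omega(d^{2x-1}/\sqrt{\ln d})$ of $V_x$. The values of $x$ that matter here can be as small as $1/\ln d$, where the square root cannot be afforded. The next two estimates avoid it.

**Lemma 1.** *Let $g$ be a standard Gaussian vector, $t>1$ and $Q=\{i:\langle g,u_i\rangle\ge t\}$. Let $p$ be the probability that a standard normal variable exceeds $t$. If $ij$ is an edge inside $V_x$, then*

$$\Pr[i,j\in Q]\le p^2\exp\Big(-\frac{(t^2-1)x}{1-2x}\Big)$$

*for $x<1/2$, and $\Pr[i,j\in Q]=0$ for $x\ge1/2$.*

**Proof.** By (1), the two projections have correlation $-\rho$ with $\rho\ge x/(1-x)$. If $\rho=1$, as is forced when $x\ge1/2$, the probability is zero. Otherwise, at a point $(a,b)$ with $a,b\ge t$, their joint density divided by the product of the marginal densities is

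$$\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2(a^2+b^2)+2\rho ab}{2(1-\rho^2)}\Big)\le\frac1{1-\rho}\exp\Big(-\frac{t^2\rho}{1-\rho}\Big).$$

Now use $1/(1-\rho)\le e^{\rho/(1-\rho)}$ and $\rho/(1-\rho)\ge x/(1-2x)$, and integrate. □

**Lemma 2.** *In an ordered graph of total weight $W>0$, let $D_i$ be the number of earlier neighbors of $i$, and let $Z=\sum_iw_iD_i$. A stable set of weight at least $W^2/(W+2Z)$ can be found in polynomial time.*

**Proof.** For each $j$ up to the number of vertices, color $\{i:D_i<j\}$ greedily with $j$ colors. Let $A$ be the largest weight of any color class obtained. Then $w(\{i:D_i\ge j\})\ge(W-jA)_+$ for every $j\ge1$. The trapezoid rule overestimates the integral of a convex function, so

$$Z\ge\sum_{j\ge1}(W-jA)_+\ge\int_0^\infty(W-yA)_+\,dy-\frac W2=\frac{W^2}{2A}-\frac W2.\qquad\square$$

## 3. Colored degenerate graphs

**Theorem 1.** *Given a weighted $d$-degenerate graph $G$ and a proper $k$-coloring, $2\le k\le d+1$, a randomized polynomial-time algorithm finds a stable set $S$ with*

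$$\mathbb E\,w(S)\ge\Big(1-O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\,\frac2k\cdot\frac{\ln d}{1+\ln(2d/k)}\;\alpha(G).$$

*Moreover, $w(S)\ge(2/k)\alpha(G)$ always holds, and the complement of $S$ is a cover within $2-2/k$ of the optimum. The polynomial does not depend on $k$ or $d$.*

**Proof.** We collect candidates and return the heaviest.

*Step 0:* Take as candidates the color classes and the stable set of [11, Theorem 1]. If $k<2L^3$, stop.

*Step 1:* Preprocess $G$ as in Section 2. Draw the set $Q$ of Lemma 1 with $t^2=2\ln k-6\ln L$.

*Step 2:* For each value $x$ among the $x_i$, apply Lemma 2 to $Q\cap V_x$ in the degeneracy order, and add the result to the candidates.

Step 0 secures the ratios $2/k$ and $2-2/k$. If $k<2L^3$, then $1+\Lambda\ge L-3\ln L$, so $2/k\ge(1-3\ln L/L)R(k,d)$ and we are done.

Otherwise $t^2\ge2\ln2>1$. Put $s=t^2-1$ and $A=\mathbb E\,w(S)$. Fix $x<1/2$ with $V_x$ nonempty, and let $W,Z$ be the quantities of Lemma 2 for $Q\cap V_x$. By Lemma 1,

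$$\mathbb EW=p\,w(V_x),\qquad \mathbb EZ\le dp^2e^{-sx/(1-2x)}w(V_x).$$

Lemma 2 and the Cauchy–Schwarz inequality give $A\ge(\mathbb EW)^2/\mathbb E(W+2Z)$. The color classes give $A\ge w(V_x)/k$. Since $2d=ke^\Lambda$, it follows that

$$\frac{w(V_x)}A\le\frac1p+k\min\{1,e^{\Lambda-sx/(1-2x)}\}\le\frac1p+k\min\{1,e^{\Lambda-(s+2\Lambda)x}\}.$$

The second inequality holds because the first exponent equals the second divided by $1-2x$. For $x\ge1/2$ we have $Z=0$, and so $w(V_x)/A\le1/p$. Now (2) yields

$$\frac{\alpha(G)}A\le\frac1p+\frac{k(1+\Lambda)}{s+2\Lambda}.$$

Here $1/p=O(te^{t^2/2})=O(kL^{-5/2})$ and $s+2\Lambda\ge2L-6\ln L$. The right side is therefore at most $(1+O(\ln L/L))/R(k,d)$. □

The greedy coloring has $k=d+1$, which gives the first corollary.

**Corollary 1A.** *In weighted $d$-degenerate graphs, the ratio $\big(\frac2{1+\ln2}-o(1)\big)\frac{\ln d}d$ is attainable in randomized polynomial time.*

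**Corollary 1B.** *If a coloring with $k=d^{\,b+o(1)}$ colors is also given, where $0<b<1$ is fixed, then the ratio $\frac{2-o(1)}{(1-b)k}$ is attainable in randomized polynomial time.*

## 4. Layered graphs

In a degenerate graph, a few vertices may be joined to the whole of a large later subgraph. We exploit this repeatedly, in the spirit of the classical constructions of Tutte and Zykov. Random choices of earlier neighbors also appear in the fractional coloring lower bound of Allen, Dhawan and Noel [1].

A *test* is a pair $(Y,X)$ of finitely valued random variables with an explicitly listed rational joint distribution. Values of $Y$ are *centers* and values of $X$ are *tags*. A *balanced graph* is an ordered weighted graph with a proper $k$-coloring in which each class has weight $1/k$. Random vertices are always drawn in proportion to weight.

Let $H$ be balanced and let $(Y,X)$ be a test. Suppose that a map $\operatorname{tag}(y,v)$ is given such that $\operatorname{tag}(Y,v)$ is distributed as $X$ when $v$ is an independent random vertex of $H$. For integers $m,T\ge1$, we build a graph $H'$ in layers $j=1,\dots,T$. A *block* of layer $j$ is an outcome, of positive probability, of the following experiment.

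*Step 0:* Draw a center $y$ distributed as $Y$.

*Step 1:* Do the following $m$ times independently. Draw a tag $z$ from the distribution of $X$ given $Y=y$, and a uniform index $l\in\{1,\dots,T\}$. If $l<j$, draw a random vertex of layer $l$ among those with tag $z$, and call it an *anchor*.

Each block carries its own copy of $H$. The copy of $v$ keeps its color, and receives the tag $\operatorname{tag}(y,v)$ and the weight $\Pr[\text{block}]\,w(v)/T$. It is joined to every anchor of its block that has a different color. In each layer the tag of a random vertex is distributed as $X$, so Step 1 is well defined.

Order $H'$ by layers, then by blocks, then as in $H$. The graph $H'$ is balanced, and its largest number of earlier neighbors exceeds that of $H$ by at most $m$. For fixed $m$ and $T$ it is constructed deterministically in polynomial time.

For a stable set $I$ of $H'$, let $g_j(y)$ be the probability that a random vertex of layer $j$ lies in $I$, given that its block has center $y$. Let $f_j(z)$ be the same probability given that the vertex has tag $z$. Put $F_j=\frac1T\sum_{l<j}f_l$. Then $w(I)=\frac1T\sum_j\mathbb E\,g_j(Y)$, and $\mathbb EF_j(X)$ is the weight of $I$ in the layers before $j$.

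**Lemma 3.** *If $\alpha(H)\le P$, then $g_j(y)\le P$ and*

$$g_j(y)\le\frac1k+P\exp\big(-m\,\mathbb E[F_j(X)\mid Y=y]\big).$$

**Proof.** The set $I$ takes at most a fraction $P$ of the weight of any copy of $H$. If an anchor of the block lies in $I$, then $I$ meets the copy only in that anchor's color, and takes at most a fraction $1/k$. Given $y$, each of the $m$ trials independently produces an anchor in $I$ with probability $\mathbb E[F_j(X)\mid Y=y]$. □

## 5. Bounds from unique games

**Theorem 2.** (a) *For all $2\le k\le d+1$, a ratio $2^{O(\log^*d)}R(k,d)$ is hard.*

(b) *Under UGC, for $2\le k\le d/L^4$, a ratio $(1+O(\ln L/\Lambda))R(k,d)$ is hard.*

A unique game consists of a bipartite graph with sides $A,B$, a probability distribution on its edges, a label set $\Sigma$, and a permutation $\pi_e$ of $\Sigma$ for each edge. A labeling satisfies $e=ab$ if $\pi_e$ maps the label of $a$ to that of $b$. We quote two results.

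**Fact 1** (Bhangale and Khot [5]). Let $c=1/2$. For every $\varepsilon>0$ there is a $\Sigma$ for which it is NP-hard to distinguish the following cases.

- *Yes:* some labeling satisfies all edges at a set $A'\subseteq A$ of marginal probability at least $c-\varepsilon$.
- *No:* no labeling satisfies edges of total probability more than $\varepsilon$.

Under UGC the same holds with $c=1$ [13].

**Fact 2.** Let $0<x<1/2$ and $\rho=x/(1-x)$. Draw $\omega,\omega'\in\{0,1\}^\Sigma$ so that the coordinate pairs are independent, and equal $(1,0),(0,1),(0,0)$ with probabilities $x,x,1-2x$. For each $\gamma>0$ there are $D,\eta>0$, independent of $\Sigma$, with the following property. If $f:\{0,1\}^\Sigma\to[0,1]$ has all its degree-$\le D$ influences (for the $x$-biased measure) at most $\eta$, then

$$\mathbb Ef(\omega)f(\omega')\ge(\mathbb Ef)^{2/(1-\rho)}-\gamma/2.$$

This combines the Gaussian bound of [14], in the form used in [3], with Borell's reverse hypercontractive inequality [6]. Note that $2/(1-\rho)=1+1/(1-2x)$.

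The next test and its analysis are those of Austrin, Khot and Safra [3]. We include the proof because we need it for functions as well as sets.

**Lemma 4.** *Fix a rational $x\in(0,1/2)$ and $\gamma>0$. If $\varepsilon$ is small enough, a game from Fact 1 yields in polynomial time a test $(Y,X)$, distributed as $(X,Y)$, with these properties.*

- *Yes: some set $S$ has $\Pr[Y\in S]\ge(c-\gamma)x$ and $\Pr[X\in S,\ Y\in S]=0$.*
- *No: every $g$ with values in $[0,1]$ has $\mathbb E\,g(X)g(Y)\ge(\mathbb E\,g(Y))^{1+1/(1-2x)}-\gamma$.*

**Proof.** Draw $b\in B$ from its marginal, two conditionally independent edges $e=ab$ and $e'=a'b$, and $\omega,\omega'$ as in Fact 2. Put $Y=(a,\omega\circ\pi_e)$ and $X=(a',\omega'\circ\pi_{e'})$. In the yes case take $S=\{(a,\omega):a\in A',\ \omega(\text{label of }a)=1\}$.

In the no case put $g_b(\omega)=\mathbb E[g(a,\omega\circ\pi_e)\mid b]$, so that $\mathbb E\,g(X)g(Y)=\mathbb E\,g_b(\omega)g_b(\omega')$. Suppose that, with probability over $\gamma/2$, the function $g_b$ has a coordinate of low-degree influence above $\eta$. Label each such $b$ by this coordinate. By convexity, for at least an $\eta/2$ fraction of the edges at $b$, the matching coordinate has low-degree influence at least $\eta/2$ in $g(a,\cdot)$. Each $a$ has at most $2D/\eta$ such coordinates. Labeling $a$ by a random one satisfies an expected fraction at least $\gamma\eta^2/(8D)$ of the edges, which is impossible for small $\varepsilon$.

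So Fact 2 applies to $g_b$ except with probability $\gamma/2$, and Jensen's inequality finishes the proof. □

**Lemma 5.** *Fix $x$ as above, $\theta\in(0,1)$ and $P>0$. Put $\sigma=P\theta^{1/(1-2x)}/4$ and $m=\lceil\ln(1/\theta)/\sigma\rceil$. Build $H'$ from the test of Lemma 4 with $\operatorname{tag}(y,v)=y$, choosing $\gamma$ and $T$ so that $\gamma+1/T<\frac12\theta^{1+1/(1-2x)}$.*

- *Yes: $\alpha(H')\ge(c-\gamma)x\,\alpha(H)$.*
- *No: if $\alpha(H)\le P$, then $\alpha(H')\le1/k+2\theta P$.*

**Proof.** In the yes case take an optimal stable set of $H$ in every block whose center is in $S$. The anchors of such a block lie in blocks with centers outside $S$, so the union is stable.

In the no case let $I$ be stable. Define $h_j(y)=g_j(y)/P$ if $\mathbb E[F_j(X)\mid Y=y]<\sigma$, and $h_j(y)=0$ otherwise. Let $h=\frac1T\sum_jh_j$ and $\mu=\mathbb E\,h(Y)$. Lemma 3 gives $0\le h_j\le1$ and $w(I)\le1/k+\theta P+\mu P$. Since here $f_l=g_l\ge Ph_l$, the symmetry of the test gives

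$$\mathbb E\,h(X)h(Y)\le\frac1T+\frac2{TP}\sum_j\mathbb E\,h_j(Y)F_j(X)\le\frac1T+\frac{2\sigma\mu}P=\frac1T+\frac\mu2\,\theta^{1/(1-2x)}.$$

If $\mu\ge\theta$, then by Lemma 4 the left side is at least $\mu\theta^{1/(1-2x)}-\gamma$, contrary to the choice of $\gamma$ and $T$. Hence $\mu<\theta$. □

**Proof of Theorem 2.** Both parts start from the balanced graph of $k$ isolated vertices, for which $\alpha=1$. Any ratio exceeding the quotient of the no bound by the yes bound is hard.

(a) Put $\ell_0=20+\Lambda$. If $\ell_0\ge L$, then $k$ is bounded, a constant multiple of $R(k,d)$ exceeds 1, and there is nothing to prove. Otherwise define $\ell_{i+1}=\min\{L,e^{\ell_i/4}\}$ until $\ell_J=L$. Then $J=O(\log^*d)$, and $\ell_i\ge20\cdot2^i$ for $i<J$.

Let $P_i=e^{\ell_i}/d$, and let $H_J$ be the starting graph. For $i=J-1,\dots,0$, obtain $H_i$ from $H_{i+1}$ by Lemma 5 with

$$P=P_{i+1},\qquad\theta=\frac{P_i}{4P_{i+1}},\qquad\frac{\ell_i}{10\ell_{i+1}}\le x\le\frac{\ell_i}{8\ell_{i+1}},\qquad\gamma\le\frac16.$$

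One game, with $\varepsilon$ small enough, serves for all rounds.

From $1/(1-2x)\le1+4x$ and $\theta\ge e^{-\ell_{i+1}}$ we get $\sigma\ge e^{\ell_i/2}/(16d)$. Also $\ln(1/\theta)\le\ell_{i+1}\le e^{\ell_i/4}$. So round $i$ has $m\le1+16de^{-\ell_i/4}$. These numbers sum to at most $J+d/2\le d$, and $H_0$ is $d$-degenerate.

In the no case, $1/k\le P_i/2$ and induction give $\alpha(H_i)\le P_i$, so $\alpha(H_0)\le2e^{20}/k$. In the yes case,

$$\alpha(H_0)\ge\prod_{i<J}\frac{\ell_i}{30\,\ell_{i+1}}=30^{-J}\,\frac{\ell_0}L.$$

The quotient is at most $e^{20}30^JR(k,d)$.

(b) Apply Lemma 5 once, with $c=1$, $P=1$, $\theta=1/(kL)$, $\gamma\le1/L$ and

$$\ln(d/k)-3\ln L-1\le2xL\le\ln(d/k)-3\ln L.$$

Then $1-2x\ge\ln(kL^3)/L$. As $kL^3\le d$, this gives $(kL)^{1/(1-2x)}\le d/L^2$, and so $m\le1+4d/L\le d$. The no bound is $(1+2/L)/k$, and the yes bound is at least $(1-1/L)x$. Since $\Lambda\ge4\ln L$, their quotient is $(1+O(\ln L/\Lambda))R(k,d)$. □

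A proof of UGC has been announced in [15]. We do not use it, but it would make part (b) unconditional.

## 6. A bound from small-set expansion

The factor $2^{O(\log^*d)}$ arises because each round imposes a new condition on the planted stable set. We now let all rounds share one tag, and hence one condition. This requires a stronger test.

Consider a regular graph on a vertex set $U$ with the uniform probability measure. Let $K$ be its random walk operator, and write $e(A,B)=\langle1_A,K1_B\rangle$. SSEH [16] asserts that for every $\varepsilon>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

- *Yes:* some $A$ of size $\delta|U|$ has $e(A,U\setminus A)\le\varepsilon\delta$.
- *No:* every $A$ of size $\delta|U|$ has $e(A,A)\le\varepsilon\delta$.

We may assume that the integer $\delta|U|$ is at least 2. We may also assume $\delta\le2\varepsilon$: a random $A$ has $\mathbb E\,e(A,A)\ge\delta^2/2$, so otherwise the no case never occurs.

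**Theorem 3.** *Under SSEH there is an absolute constant $C$ such that the ratio $C\,R(k,d)$ is hard for all $2\le k\le d+1$.*

The test is built from tuples of vertices, as in [16, 17]. Its no case is an inequality of reverse hypercontractive type. We prove it by second-order expansion, one coordinate at a time, a method used for noise stability by De, Mossel and Neeman [7].

**Lemma 6.** *Fix $x,\gamma\in(0,1)$. If $\varepsilon$ is small enough, an instance of the above problem yields in polynomial time, for each fixed integer $q\ge10$, a test $(Y,X)$ with these properties. The distribution of $X$ does not depend on $q$.*

- *Yes: there is a set $S$, independent of $q$, with $\Pr[X\in S]\ge x/2$. If $m$ tags are drawn independently given $Y$, then all avoid $S$ with probability at least $1-qx-m\gamma$.*
- *No: all $f,h$ with values in $[0,1]$ satisfy*
$$\mathbb Ef(X)h(Y)\ge(\mathbb Ef(X))^{1+10/q}\,(\mathbb E\,h(Y))^{5/4}-\gamma.\tag{3}$$

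**Proof.** Put $\kappa=\gamma/2$, $r=\lfloor x/\delta\rfloor$ and $r_0=\lceil\kappa/\delta\rceil$. Let $Y=(Y_1,\dots,Y_r)$, where the $Y_i$ are independent and uniform in $U^q$. Let $Z_i$ be a random entry of $Y_i$, and $X_i$ a random neighbor of $Z_i$. Add independent uniform vertices $X_{r+1},\dots,X_{r+r_0}$. The tag $X$ is the *multiset* of all the $X_i$.

*Yes case.* Let $S$ consist of the multisets that meet $A$. Then $\Pr[X\in S]\ge1-e^{-x}\ge x/2$. The center has an entry in $A$ with probability at most $qr\delta\le qx$. The probability that it has none while a given tag meets $A$ is at most $r\varepsilon\delta+r_0\delta\le\kappa+3\varepsilon\le\gamma$. A union bound gives the claim.

*No case.* Let $M_i$ and $N_i$ be the conditional expectations of $f(X)$ and $h(Y)$ given $(Y_j,Z_j)_{j\le i}$. Let $a_i=M_i-M_{i-1}$ and $b_i=N_i-N_{i-1}$. Then $\mathbb EM_rN_r=\mathbb Ef(X)h(Y)$ and $\sum_i\mathbb E\,b_i^2\le1$.

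Condition on the first $i-1$ pairs. Then $b_i$ is a function of $Y_i$, and $a_i=\psi(Z_i)$, where $\psi=K\varphi$ and

$$\varphi(u)=\mathbb E[f(X)\mid X_i=u]-M_{i-1}.$$

Both $\varphi$ and $\psi$ have mean zero and absolute value at most 1. The average of $\psi$ over the $q$ entries of $Y_i$ has second moment $\|\psi\|_2^2/q$. Hence every function $b$ of $Y_i$ satisfies

$$|\mathbb E\,a_ib|\le q^{-1/2}\|a_i\|_2\|b\|_2.\tag{4}$$

Next we bound the third moment of $a_i$. The variables $X_i,\dots,X_{r+r_0}$ are still independent and uniform, and $f$ is symmetric in them. So the $\varphi(X_j)$, $j\ge i$, are mutually orthogonal projections of $f(X)-M_{i-1}$. Bessel's inequality gives $\|\psi\|_2^2\le\|\varphi\|_2^2\le1/r_0\le\delta/\kappa$.

For $\zeta>0$ let $B=\{|\varphi|>\zeta\}$ and $D=\{|\psi|>2\zeta\}$. Each has measure at most $\delta/(\kappa\zeta^2)$, and so splits into at most $n_0=\lceil3/(\kappa\zeta^2)\rceil$ parts of measure at most $\delta/2$. Any two parts lie in a common set of measure $\delta$, whence $e(D,B)\le n_0^2\varepsilon\delta$. Since $|\psi|\le\zeta+K1_B$, we have $K1_B>\zeta$ on $D$. Thus $D$ has measure at most $n_0^2\varepsilon\delta/\zeta$, and

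$$\mathbb E|\psi|^3\le2\zeta\delta/\kappa+n_0^2\varepsilon\delta/\zeta.$$

Removing the conditioning and summing over the $r\le1/\delta$ steps,

$$\sum_i\mathbb E|a_i|^3\le2\zeta/\kappa+n_0^2\varepsilon/\zeta.\tag{5}$$

Now put $\beta=10/q\le1$ and $\Phi(u,v)=(u+\xi)^{1+\beta}(v+\xi)^{5/4}$. Choose $\xi>0$, depending only on $\gamma$, so that $\Phi\le uv+\gamma/3$ on $[0,1]^2$. The second derivatives of $\Phi$ are positive, and

$$\frac{\Phi_{uu}\Phi_{vv}}{\Phi_{uv}^2}=\frac\beta{5(1+\beta)}\ge\frac1q.\tag{6}$$

Let $0<\nu<1$. Write $b'=b$ if $|b|\le\nu$, and $b'=0$ otherwise. Whenever $(u,v)$ and $(u+a,v+b)$ lie in $[0,1]^2$,

$$\begin{aligned}\Phi(u+a,v+b)\ge{}&\Phi+\Phi_ua+\Phi_vb+\tfrac12\big(\Phi_{uu}a^2+2\Phi_{uv}ab'+\Phi_{vv}b'^2\big)\\&-C_\xi\big(\nu b^2+\nu^{-6}|a|^3\big),\end{aligned}\tag{7}$$

where $\Phi$ and its derivatives on the right are taken at $(u,v)$, and $C_\xi$ depends only on $\xi$. For $|b|\le\nu$ this is Taylor's theorem. For $|b|>\nu$, convexity in $v$ gives $\Phi(u,v+b)\ge\Phi+\Phi_vb$. All remaining terms are then bounded by a constant depending on $\xi$ times $|a|$, and $|a|\le\nu^3+\nu^{-6}|a|^3\le\nu b^2+\nu^{-6}|a|^3$.

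Apply (7) at $(M_{i-1},N_{i-1})$ with increments $(a_i,b_i)$, and take conditional expectations. The linear terms vanish. The quadratic term has nonnegative expectation by (4) and (6). Summing over $i$ and using (5),

$$\mathbb E\,\Phi(M_r,N_r)\ge\Phi(M_0,N_0)-C_\xi\Big(\nu+\nu^{-6}\big(2\zeta/\kappa+n_0^2\varepsilon/\zeta\big)\Big).$$

Choose $\nu$, then $\zeta$, then $\varepsilon$, so that the error is at most $2\gamma/3$. None of these choices involves $\delta$. As $u^{1+\beta}v^{5/4}\le\Phi(u,v)\le uv+\gamma/3$, inequality (3) follows. □

**Proof of Theorem 3.** Put $\ell_i=2^i(10+\Lambda)$, and let $J$ be least with $\ell_J\ge L$. If $J=0$, then $k$ is bounded and the claim is vacuous for large $C$. Otherwise set, for $i<J$,

$$x=\frac{\ell_0}{200L},\qquad\gamma=\frac1{100d^2},\qquad q_i=\Big\lceil\frac{40L}{\ell_i}\Big\rceil,\qquad m_i=\big\lceil2d(\ell_i+2)e^{-\ell_i/2}\big\rceil.$$

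Then $\sum_im_i\le J+d/5\le d$ and $\sum_iq_ix\le0.41$.

Use the tests of Lemma 6. Let $H_J$ be the edgeless graph having, for each tag $z$ and each color, one vertex with that tag and color and with weight $\Pr[X=z]/k$. For $i=J-1,\dots,0$, build $H_i$ from $H_{i+1}$ as in Section 4, with $q=q_i$, $m=m_i$ and $T=d$. Every copy of a vertex inherits its tag. The graph $H_0$ is $d$-degenerate and comes with a $k$-coloring.

*Yes case.* Call a vertex *good* if its tag is in $S$ and no earlier neighbor has its tag in $S$. The good vertices form a stable set, and in $H_J$ they have weight at least $x/2$. A copy of a good vertex is good whenever the $m_i$ tags drawn for its block avoid $S$. Therefore

$$\alpha(H_0)\ge\frac x2\prod_{i<J}(1-q_ix-m_i\gamma)\ge\frac x4=\frac{\ell_0}{800L}.$$

*No case.* We prove $\alpha(H_i)\le6e^{\ell_i}/d$ by downward induction, the case $i=J$ being trivial. Write

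$$\ell=\ell_i,\qquad p=\frac{e^\ell}d,\qquad P=\frac{6e^{2\ell}}d,\qquad\tau=\frac{e^{-\ell}}4,\qquad\sigma=\frac{e^{\ell/2}}{2d},$$

and let $I$ be stable in $H_i$. The layers $j$ with $\mathbb EF_j(X)<p$ form an initial segment, in which $I$ has weight at most $p+1/T\le2p$.

Consider any later layer $j$. Let $h$ be the indicator of the centers $y$ with $\mathbb E[F_j(X)\mid Y=y]<\sigma$. We claim that $\mathbb E\,h(Y)\le\tau$. If not, apply (3) to $F_j$ and $h$, and divide by $\mathbb E\,h(Y)$. Since $p^{10/q_i}\ge d^{-\ell/(4L)}=e^{-\ell/4}$ and $\tau\ge1/(4d)$, we obtain the contradiction

$$\sigma\ge p\,e^{-\ell/4}\tau^{1/4}-\frac\gamma\tau\ge\frac{e^{\ell/2}}{\sqrt2\,d}-\frac1{25d}>\sigma.$$

Also $e^{-m_i\sigma}\le\tau$. Lemma 3 now gives $\mathbb E\,g_j(Y)\le1/k+2\tau P\le4p$. Hence $w(I)\le6p$, which completes the induction.

Thus $\alpha(H_0)\le12e^{10}/k$ in the no case. The quotient of the two bounds is at most $4800e^{10}R(k,d)$. □

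For $k=d+1$ a coloring is freely available, so Theorem 3 and Corollary 1A combine as follows.

**Corollary 3A.** *If SSEH holds and* NP $\not\subseteq$ BPP, *then the best ratio attainable in randomized polynomial time for the weighted stable set problem in $d$-degenerate graphs is $\Theta(\log d/d)$.*

## References

[1] P. Allen, A. Dhawan and J.A. Noel, Sharp bounds for the fractional chromatic number of high-girth $d$-degenerate graphs, arXiv:2607.26271 (2026).

[2] N. Alon and N. Kahale, Approximating the independence number via the $\vartheta$-function, Math. Programming 80 (1998) 253–264.

[3] P. Austrin, S. Khot and M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, Theory Comput. 7 (2011) 27–43.

[4] N. Bansal, A. Gupta and G. Guruganesh, On the Lovász theta function for independent sets in sparse graphs, SIAM J. Comput. 47 (2018); arXiv:1504.04767.

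[5] A. Bhangale and S. Khot, UG-hardness to NP-hardness by losing half, Theory Comput. 18(5) (2022) 1–28.

[6] C. Borell, Positivity improving operators and hypercontractivity, Math. Z. 180 (1982) 225–234.

[7] A. De, E. Mossel and J. Neeman, Majority is stablest: discrete and SoS, Proc. 45th ACM Symposium on Theory of Computing (2013).

[8] U. Feige and D. Reichman, Recoverable values for independent sets, arXiv:1103.5609 (2011).

[9] M.M. Halldórsson, Approximations of weighted independent set and hereditary subset problems, J. Graph Algorithms Appl. 4(1) (2000) 1–16.

[10] E. Halperin, Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs, SIAM J. Comput. 31 (2002) 1608–1623.

[11] D.S. Hochbaum, Efficient bounds for the stable set, vertex cover and set packing problems, Discrete Appl. Math. 6 (1983) 243–254.

[12] D. Karger, R. Motwani and M. Sudan, Approximate graph coloring by semidefinite programming, J. ACM 45 (1998) 246–265.

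[13] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J. Comput. System Sci. 74 (2008) 335–349.

[14] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295–341.

[15] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math (2026).

[16] P. Raghavendra and D. Steurer, Graph expansion and the Unique Games Conjecture, Proc. 42nd ACM Symposium on Theory of Computing (2010) 755–764.

[17] P. Raghavendra, D. Steurer and M. Tulsiani, Reductions between expansion problems, Proc. 27th IEEE Conference on Computational Complexity (2012) 64–73.
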